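# A short proof of the linear convergence of SARAH-I for convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** SARAH-I is the stochastic recursive gradient method with importance sampling that restarts from its last inner iterate. For smooth convex components and step sizes at most $1/L_Q$, where $L_Q$ is the sampling-weighted smoothness constant, Liu, Wang and Guo bounded the expected squared distance to the solution set after one epoch. They gave one proof under strong convexity and another under the restricted secant inequality. We derive both bounds, with a smaller factor, from one supermartingale and one scalar induction. Linear convergence follows whenever the factor is below one. The same recursion handles Barzilai-Borwein (BB) step sizes, provided that the epochs are long enough and the first step size lies in the same range as the later ones.

**Keywords:** Stochastic optimization, recursive gradient, restricted secant inequality, BB method, linear convergence rate

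## 1 Introduction

Many learning problems take the finite-sum form

$$\min_{w\in\mathbb R^d}\quad P(w)\equiv\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

with smooth convex components $f_i$. When $n$ is large, methods such as SVRG [1] and SARAH [2] save work by evaluating $\nabla P$ only once per epoch. The original analysis of SARAH, of which [3] is a recent account, starts each epoch at a randomly selected iterate of the previous one.

Liu, Wang and Guo [4] studied SARAH-I, which starts at the last iterate instead. Their main result estimates the distance to the solution set after one epoch, in the manner of the analysis of SVRG by Tan et al. [5]. It appears as Theorem 2 of [4] for strongly convex $P$, and as Theorem 3 under the restricted secant inequality (RSI) [6].

The difficulty is that the SARAH direction is biased. The proof in [4] deals with this by passing through the epoch twice. A first recursion, based on a strengthened cocoercivity inequality, shows that the root-mean-square distance stays bounded. This controls the bias term, and a second recursion then gives the theorem. The strongly convex case uses seven lemmas and an identity from [2]. The RSI case uses three further lemmas.

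Short last-iterate analyses are known for a different quantity, the norm of the gradient or operator. These are due to Li, Ma and Giannakis [7] and to Beznosikov and Gasnikov [8], and they give better complexity bounds than [4] for strongly convex problems. However, they use strong convexity or strong monotonicity between consecutive iterates, which RSI does not supply. Also, converting their bounds to distances multiplies the one-epoch factor by the squared condition number. They therefore do not yield the estimates of [4], for which we know of no other earlier proof.

**Contributions** This paper makes three contributions.

1) We prove Theorems 2 and 3 of [4] together, under their original assumptions, in one pass through the epoch. The bias term and the second-order term of a step are both absorbed into one quantity whose expectation does not increase. No preliminary bound on the iterates, strengthened cocoercivity inequality or decay rate for the directions is needed.

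2) The proof gives a smaller factor. One of the four terms in each bound of [4] disappears, and the RSI factor becomes equal to the strongly convex one.

3) As a by-product, we obtain the rates of [4] for BB step sizes with a weaker requirement on the epoch length. Here we assume that the first step size obeys the same bounds as the later ones.

The ingredients are known. Our Lemma 2 is a form of Lemma 3 of Nguyen et al. [2], adapted to nonuniform sampling. A weighted sum of the same two squared norms is part of the Lyapunov function that Condat and Richtárik [9] use for PAGE. Treating a gradient error by Young's inequality is standard. What we add is to keep the term $\|v_t\|^2$, which [4] discards from its error estimate, and to choose the weight in Young's inequality so that a single induction gives the required factor.

**Organization** Section 2 recalls the method and the result of [4], and proves two lemmas. Section 3 contains the main proof. Section 4 treats BB step sizes, and Section 5 concludes.

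## 2 The SARAH-I method

Fix a distribution $Q=(q_1,\dots,q_n)$ with all $q_i>0$.

**Algorithm 1** SARAH-I [4]

Given an epoch length $m\ge1$, a step size $\eta>0$ and a point $\tilde w_0$, do the following for $k=1,2,\dots$

1. Set $w_0=\tilde w_{k-1}$, $v_0=\nabla P(w_0)$ and $w_1=w_0-\eta v_0$.
2. For $t=1,\dots,m-1$, draw $i_t\sim Q$ independently of the past and set
$$v_t=v_{t-1}+\frac{\nabla f_{i_t}(w_t)-\nabla f_{i_t}(w_{t-1})}{nq_{i_t}},\qquad w_{t+1}=w_t-\eta v_t .$$
3. Set $\tilde w_k=w_m$.

**Assumption 1** *Every $f_i$ is convex and has an $L$-Lipschitz gradient.*

Put $L_Q=\max_i L/(nq_i)$. Since $L_Q\ge L$, the gradient $\nabla P$ is $L_Q$-Lipschitz. Let $W^*$ be the solution set of (1). When it is nonempty, we write $w^{proj}$ for the projection of $w$ onto $W^*$, and $r(w)=\|w-w^{proj}\|$.

**Assumption 2** (RSI) *The set $W^*$ is nonempty, and for some $\nu>0$,*

$$\nabla P(w)^T(w-w^{proj})\ge\nu\, r(w)^2,\qquad\forall w\in\mathbb R^d .$$

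A $\mu$-strongly convex $P$ has a unique minimizer $w_*$ and satisfies Assumption 2 with $\nu=\mu$. To see this, add the strong convexity inequalities for the pairs $(w,w_*)$ and $(w_*,w)$.

If $W^*=\mathbb R^d$, then $r\equiv0$ and there is nothing to prove, so we exclude this case. Then $\|\nabla P(w)\|\le L_Q\,r(w)$ and RSI give $\nu\le L_Q$.

The result to be reproved is the following.

**Theorem 1** *(Theorems 2 and 3 of [4]) Let Assumption 1 hold and let $\eta\le1/L_Q$.*

*(a) If $P$ is $\mu$-strongly convex, then $\mathbb E[\|\tilde w_{k+1}-w_*\|^2\mid\tilde w_k]\le\sigma\|\tilde w_k-w_*\|^2$, where*

$$\sigma=(1-2\mu\eta)^m+\frac{\eta^{1/2}L_Q^{3/2}}{\mu}+\frac{\eta L_Q^3}{\mu^2}+\frac{\eta L_Q^2}{2\mu}.$$

*(b) If Assumption 2 holds, then $\mathbb E[r(\tilde w_{k+1})^2]\le\tilde\sigma\,\mathbb E[r(\tilde w_k)^2]$, where*

$$\tilde\sigma=(1-2\nu\eta)^m+\frac{\eta^{1/2}L_Q^{3/2}}{\nu}+\frac{2\eta L_Q^3}{\nu^2}+\frac{\eta L_Q^2}{2\nu}.$$

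*When the respective factor is below one, $\mathbb E[r(\tilde w_k)^2]$ therefore converges linearly: it is at most $\sigma^kr(\tilde w_0)^2$ in case (a) and $\tilde\sigma^kr(\tilde w_0)^2$ in case (b).*

The first lemma is the textbook cocoercivity inequality [10, Theorem 2.1.5]. We include its usual proof.

**Lemma 1** *If $f$ is convex and $\nabla f$ is $L$-Lipschitz, then for all $w,w'$,*

$$\|\nabla f(w)-\nabla f(w')\|^2\le L\,(\nabla f(w)-\nabla f(w'))^T(w-w').$$

*Proof* The function $g(z)=f(z)-f(w')-\nabla f(w')^T(z-w')$ is nonnegative and has an $L$-Lipschitz gradient. Hence $0\le g(w-\nabla g(w)/L)\le g(w)-\|\nabla g(w)\|^2/(2L)$. Add the same inequality with $w$ and $w'$ exchanged. ∎

Within an epoch, $\mathbb E$ denotes expectation conditional on all earlier epochs, so that $w_0$ is fixed. Define

$$h=\eta L_Q,\qquad e_t=v_t-\nabla P(w_t),\qquad\Phi_t=\|e_t\|^2+h\|v_t\|^2 .$$

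**Lemma 2** *Let Assumption 1 hold and let $h\le1$. Then $\mathbb E[\Phi_t]\le h\|\nabla P(w_0)\|^2$ for $0\le t\le m-1$.*

*Proof* Equality holds at $t=0$, so it suffices to show that $\Phi_t$ is a supermartingale. For $t\ge1$, let $\Delta=v_t-v_{t-1}$, and let $\mathbb E_t$ denote expectation over $i_t$ given the past. Apply Lemma 1 to $f_{i_t}$ and divide by $(nq_{i_t})^2$. Since $L/(nq_{i_t})\le L_Q$, this gives

$$\|\Delta\|^2\le L_Q\,\Delta^T(w_t-w_{t-1})=-h\,\Delta^Tv_{t-1}.$$

Since $\mathbb E_t[\Delta]=\nabla P(w_t)-\nabla P(w_{t-1})$, we have $e_t=e_{t-1}+\Delta-\mathbb E_t[\Delta]$. Thus $\mathbb E_t\|e_t\|^2\le\|e_{t-1}\|^2+\mathbb E_t\|\Delta\|^2$. Expanding $\|v_t\|^2=\|v_{t-1}+\Delta\|^2$, we obtain

$$\mathbb E_t[\Phi_t]-\Phi_{t-1}\le\mathbb E_t\big[(1+h)\|\Delta\|^2+2h\,\Delta^Tv_{t-1}\big]\le(h-1)\,\mathbb E_t\|\Delta\|^2\le0.\qquad∎$$

## 3 SARAH-I for Strongly and Non-Strongly Convex Optimization

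**Theorem 2** *Let Assumptions 1 and 2 hold and let $\eta\le1/L_Q$. Set*

$$a=\frac{\eta^{1/2}L_Q^{3/2}}{\nu},\qquad\sigma_*=(1-2\nu\eta)^m+a+a^2 .$$

*Then $\sigma_*\ge0$, and for every $k\ge0$,*

$$\mathbb E[r(\tilde w_{k+1})^2\mid\tilde w_k]\le\sigma_*\,r(\tilde w_k)^2,\qquad\mathbb E[r(\tilde w_k)^2]\le\sigma_*^k\,r(\tilde w_0)^2 .$$

*Proof* An epoch that starts in $W^*$ never moves, so consider one with $r(w_0)>0$. Write $r_t=r(w_t)$, $u_t=\mathbb E[r_t^2]/r_0^2$ and $x=\nu\eta$. Then

$$0<x\le h\le1,\qquad a=h^{3/2}/x\ge h^{1/2}\ge x .$$

For any $c\in(0,1]$ and $0\le t\le m-1$,

$$\begin{aligned}
r_{t+1}^2&\le\|w_t-w_t^{proj}-\eta v_t\|^2\\
&\le(1-2x)\,r_t^2+2\eta\, r_t\|e_t\|+\eta^2\|v_t\|^2\\
&\le(1-2x+cx)\,r_t^2+\frac{\eta^2}{cx}\,\Phi_t .
\end{aligned}$$

The second line uses $v_t=\nabla P(w_t)+e_t$ and RSI. The third uses $2\eta r_t\|e_t\|\le cx\,r_t^2+\eta^2\|e_t\|^2/(cx)$ and $1\le h/(cx)$. By Lemma 2 and $\|\nabla P(w_0)\|\le L_Qr_0$, we have $\eta^2\mathbb E[\Phi_t]\le h^3r_0^2=x^2a^2r_0^2$. Therefore

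$$u_{t+1}\le(1-2x+cx)\,u_t+\frac{xa^2}{c}.\tag{2}$$

Take $c=\min\{a,1\}$. Then $c\ge x$, so the coefficient of $u_t$ is at least $(1-x)^2\ge0$. We show by induction that

$$u_t\le(1-2x)^t+a+a^2,\qquad0\le t\le m.\tag{3}$$

This holds at $t=0$ because $u_0=1$. If it holds at some $t<m$, then (2) and $(1-2x)^t\le1$ give

$$u_{t+1}\le(1-2x)^{t+1}+a+a^2+x\Big[c+\frac{a^2}{c}-(2-c)(a+a^2)\Big].$$

The bracket equals $a^2(a-1)$ if $a\le1$, and $1-a$ if $a\ge1$. It is thus never positive, which proves (3).

At $t=m$ we get $0\le u_m\le\sigma_*$, which is the one-epoch bound. Taking total expectations and iterating over the epochs gives the second bound. ∎

*Proof of Theorem 1* In case (b), $0\le\sigma_*\le\tilde\sigma$. In case (a), Assumption 2 holds with $\nu=\mu$ and $r(w)=\|w-w_*\|$, and $0\le\sigma_*\le\sigma$. So Theorem 2 gives all the assertions. ∎

**Remark 1** The proofs in [4] iterate an inequality with coefficient $1-2\nu\eta$, where $\nu=\mu$ in case (a). That step requires $\eta\le1/(2\nu)$. For larger admissible step sizes the factors in Theorem 1 exceed one, so the convergence conclusions of [4] are unaffected. The proof above covers the whole stated range $\eta\le1/L_Q$.

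## 4 The SARAH-I Method with Barzilai-Borwein step sizes

SARAH-I-BB [4] runs epoch $k$ of Algorithm 1 with a step size $\eta_k$ built from the two BB quotients [11]. Fix $\tau\in[0,1]$ and $0<\rho\le L_Q$. For $k\ge2$, let $s=\tilde w_{k-1}-\tilde w_{k-2}$ and $y=\nabla P(\tilde w_{k-1})-\nabla P(\tilde w_{k-2})$, and set

$$\eta_k=\frac1m\min\Big\{\tau\frac{s^Ts}{s^Ty}+(1-\tau)\frac{s^Ty}{y^Ty},\ \frac1\rho\Big\}.$$

If $y=0$, we keep $\eta_k=\eta_{k-1}$. Otherwise, Lemma 1 applied to $P$ and the Cauchy-Schwarz inequality give $s^Ty>0$ and

$$\frac1{L_Q}\le\frac{s^Ty}{y^Ty}\le\frac{s^Ts}{s^Ty}.\tag{4}$$

For $\mu$-strongly convex $P$, both quotients are at most $1/\mu$. The choice $\rho=\mu$ then gives the uncapped rule that [4] uses in that case.

**Corollary 1** *Let Assumptions 1 and 2 hold, and put $\theta=(1-e^{-2\nu/L_Q})/4$. If*

$$\frac1{mL_Q}\le\eta_1\le\frac1{m\rho}\qquad\text{and}\qquad m\ge\frac{L_Q^3}{\rho\,\theta\,\nu^2},$$

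*then SARAH-I-BB satisfies $\mathbb E[r(\tilde w_k)^2]\le(1-\theta)^k\,r(\tilde w_0)^2$ for all $k\ge0$.*

*Proof* Condition on the earlier epochs, which fixes $\eta=\eta_k$, and use the notation of Section 3. By (4) and the hypothesis on $\eta_1$, we have $1/(mL_Q)\le\eta\le1/(m\rho)$. Hence $mx\ge\nu/L_Q$ and $h\le h(L_Q/\nu)^2=a^2\le\theta<1$. With $c=1$, inequality (2) reads $u_{t+1}\le(1-x)u_t+xa^2$. Therefore

$$u_m\le(1-x)^m+a^2\le e^{-\nu/L_Q}+\theta=\sqrt{1-4\theta}+\theta\le1-\theta .$$

Iterating over the epochs proves the claim. ∎

Theorems 4 and 5 of [4] state the same rate with $\theta^2$ in place of $\theta$ in the lower bound on $m$. They do not state a condition on $\eta_1$, although their proofs use such bounds in every epoch. Some condition is necessary, because $\tilde w_1\to\tilde w_0$ as $\eta_1\to0$.

## 5 Conclusion

For smooth convex components and $\eta\le1/L_Q$, the quantity $\|v_t-\nabla P(w_t)\|^2+\eta L_Q\|v_t\|^2$ is a supermartingale within each epoch of SARAH-I. Under RSI it controls both error terms in the one-step distance inequality, which leaves only the linear recursion (2). One induction then gives the strongly convex and non-strongly convex theorems of [4], with a common and smaller factor.
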